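# Nested Estimation of CoVaR Near Delta-Neutral Scenarios: Exact Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether smooth loss functions are enough to estimate CoVaR at the rate $\Gamma^{-1/2}$, where $\Gamma$ is the number of inner-level observations. We study distress events that contain, or nearly contain, a delta-neutral scenario, i.e., a critical point of the conditioning loss. We assume one nondegenerate such point, a compactly supported $C^2$ density of the $d$ risk factors that is positive there, and a transversality condition on the second portfolio. For finite-dimensional models that contain the quadratics, with Gaussian inner-level noise, we determine the local minimax error of $\mathrm{CoVaR}_{\alpha,\beta}$ up to constants. It is $\Gamma^{-1/2}$ for $d\ge5$, either $\Gamma^{-1/2}$ or $\Gamma^{-1/2}\log\Gamma$ for $d=4$, and $\Gamma^{-1/4}$ for $d=3$. For $d=2$, no estimator is uniformly consistent near an extremum. Near a saddle, with $\beta>1/2$, the error is $(\sqrt\Gamma\log\Gamma)^{-(1-\beta)}$, so the confidence level enters the exponent. The decoupled estimator with linear regression attains these rates.

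## 1. Introduction

CoVaR, introduced by Adrian and Brunnermeier (2016), measures the tail risk of one portfolio when another is in distress. Let $Z\in\mathbb R^d$ be the risk factors, and let $\mu(Z)=\mathrm E[X|Z]$ and $\pi(Z)=\mathrm E[Y|Z]$ be the losses of the two portfolios. If $q_\alpha$ is the $\alpha$-value-at-risk (VaR) of $\mu(Z)$, then CoVaR is defined by
$$
\Pr\{\pi(Z)\le \mathrm{CoVaR}_{\alpha,\beta}\mid \mu(Z)=q_\alpha\}=\beta .
$$
For portfolios of derivatives, $\mu$ and $\pi$ must be learned from costly inner-level observations of $X$ and $Y$. Their number $\Gamma$ is the budget.

For a single portfolio, standard nested simulation converges at the rate $\Gamma^{-1/3}$ (Gordy and Juneja 2010). Smoothing can bring this to or near $\Gamma^{-1/2}$ (Broadie et al. 2015, Hong et al. 2017, Wang et al. 2022). For CoVaR, Huang et al. (2022) proposed a batching estimator for known $\mu$ and $\pi$. Lin, Song and Hong (2024) combined it with a first stage that fits these functions. They showed that loss functions are typically infinitely differentiable. Under regularity conditions, their *decoupled estimator* then achieves approximately $\Gamma^{-1/2}$.

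These analyses of CoVaR require a smooth density of $\mu(Z)$. Lin et al. expect their conditions to hold when the loss functions and their fits are smooth enough. However, a smooth function of $Z$ need not have a smooth density. It can fail to have one at the value $\mu(z_0)$ of a *delta-neutral scenario*, a point with $\nabla\mu(z_0)=0$. Option portfolios often have such scenarios, and they can lie in the tail: the holder of a straddle loses most when the market stays still. This raises a question: *how fast can CoVaR be estimated when the distress event passes through or near a delta-neutral scenario?*

We answer this question for a single nondegenerate scenario, under Assumptions 1 and 2 below. The losses range over a fixed small neighborhood in a finite-dimensional space that contains the quadratics. The inner-level noise is Gaussian, and scenarios may be chosen adaptively. Table 1 gives the minimax root mean squared error (RMSE), where $H=\nabla^2\mu(z_0)$ is the gamma matrix of the loss.

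**Table 1. Exact order of the minimax RMSE**

| Delta-neutral scenario | Minimax RMSE |
|---|---|
| $d=2$, local extremum | $1$ |
| $d=2$, saddle, $\beta>1/2$ | $(\sqrt\Gamma\log\Gamma)^{-(1-\beta)}$ |
| $d=3$ | $\Gamma^{-1/4}$ |
| $d=4$, $\det H<0$ | $\Gamma^{-1/2}\log\Gamma$ |
| $d=4$, $\det H>0$; or $d\ge5$ | $\Gamma^{-1/2}$ |

In every row, the loss functions, their derivatives and the VaR can be estimated at the rate $\Gamma^{-1/2}$. Yet at a two-factor saddle with $\beta=0.95$, the best rate for CoVaR is $\Gamma^{-1/40}$ up to a logarithm. More risk factors make the problem easier, and five restore the canonical rate.

The effect extends beyond one value of $\alpha$. Except at a two-factor extremum, we obtain the minimax RMSE jointly in $\Gamma$ and in the distance from $\alpha$ to the critical level. At a two-factor saddle, the RMSE integrated over a fixed interval of levels is $\Gamma^{-1/4}(\sqrt\Gamma\log\Gamma)^{-(1-\beta)}$. If the second portfolio also carries an independent loss, the saddle rate in Table 1 generically falls to $1/\log\Gamma$.

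The singularities of the density at a critical value are classical (Van Hove 1953, Arnold et al. 1988, Stránský and Cejnar 2016). The log-uniform spreading of mass near a saddle is also known in geometry; see Boucksom and Jonsson (2017) for a general complex version. Passing from a modulus of continuity to a minimax rate follows Donoho and Liu (1991). Our contribution is the sharp modulus of CoVaR under perturbations of the loss functions, and the resulting rates. The closest statistical results we know concern integrals over level sets (Qiao 2021, Chen and Gao 2025), and they assume a nonvanishing gradient.

Section 2 reviews the decoupled estimator and gives two examples. Section 3 derives its convergence rate, and Section 4 proves optimality. Section 5 presents two extensions, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. The Decoupled Estimator and Two Examples

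### 2.1. The Decoupled Estimator

The estimator of Lin et al. (2024) has two stages.

1. Simulate $m$ scenarios with $l$ inner-level observations each, so that $\Gamma=ml$. Use them to construct fits $\tilde\mu_m$ and $\tilde\pi_m$.
2. Simulate $k$ batches of $h$ new scenarios, and let $n=kh$. In each batch, select the scenario with the $\lceil\alpha h\rceil$-th smallest value of $\tilde\mu_m$ and record its value of $\tilde\pi_m$. Return the $\lceil\beta k\rceil$-th smallest recorded value, denoted by $\tilde\theta_{m,n}$.

As in their work, second-stage scenarios are not charged to the budget.

### 2.2. Two Examples

**Example 1.** Let $Z$ be uniform on $[-1,1]^2$, $\mu(z)=z_1z_2$ and $\pi(z)=z_1+z_2$. This density is not smooth, but it gives a closed form. The VaR equals $\epsilon\in(0,1)$ when $\alpha=\frac12+\frac\epsilon2(1+\log(1/\epsilon))$. Given $\mu(Z)=\epsilon$, we have $Z=\pm(\epsilon^U,\epsilon^{1-U})$, with a fair sign and $U$ uniform on $(0,1)$. Hence, for $\beta>1/2$,
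$$
\mathrm{CoVaR}_{\alpha,\beta}=\epsilon^{1-\beta}+\epsilon^{\beta}.
$$
This tends to $0$ as $\alpha\downarrow\frac12$. For $\beta=0.95$, however, it is still $0.50$ when $\alpha-\frac12=7.4\times10^{-6}$, and $0.25$ when $\alpha-\frac12=1.4\times10^{-11}$.

**Example 2.** Consider a portfolio that is long $\ell>0$ straddles on one stock and short one straddle on another. Its loss is a constant plus $P_2(z_2)-\ell P_1(z_1)$. Each Black–Scholes price $P_i$ has $P_i''>0$ and a unique minimizer, so the loss has exactly one critical point $z_0$, a saddle. Suppose the density of $Z$ is continuous and positive at $z_0$. Then the distress event contains $z_0$ when
$$
\alpha=\Pr\{P_2(Z_2)-\min P_2\le \ell\,(P_1(Z_1)-\min P_1)\}.
$$
This probability moves continuously from $0$ to $1$ as $\ell$ grows. Thus every confidence level, including $0.95$ and $0.99$, is critical for some position.

## 3. Analysis of the Convergence Rate

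### 3.1. Notation and Assumptions

Let $d\ge2$. The density $p$ of $Z$ belongs to $C^2(\mathbb R^d)$, and its support $S$ lies in the interior of a compact convex set $\Omega$. Norms of functions are taken over $\Omega$. Write $F_\mu$ and $q_\alpha(\mu)$ for the distribution function and the VaR of $\mu(Z)$. All quantiles are lower quantiles.

For a function $f$, let $\sigma_f$ be surface measure divided by $|\nabla f|$ on $\{z\in S:f(z)=0,\ \nabla f(z)\ne0\}$. Let $\lambda_f=p\,\sigma_f$, with total mass $|\lambda_f|$. By the coarea formula, $\mu(Z)$ has density $|\lambda_{\mu-x}|$ at the levels $x$ considered below, and $\lambda_{\mu-x}/|\lambda_{\mu-x}|$ is the law of $Z$ given $\mu(Z)=x$. The CoVaR $\theta_{\alpha,\beta}(\mu,\pi)$ is the $\beta$-quantile of $\pi$ under this law at $x=q_\alpha(\mu)$.

Fix $\beta\in(0,1)$, reference losses $\mu_0,\pi_0\in C^\infty(\Omega)$, and a critical point $z_0$ of $\mu_0$. Put
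$$
q_0=\mu_0(z_0),\qquad \alpha_0=F_{\mu_0}(q_0),\qquad H=\nabla^2\mu_0(z_0).
$$

**Assumption 1.** The point $z_0$ is the only critical point of $\mu_0$ in $S\cap\{\mu_0=q_0\}$. Moreover, $p(z_0)>0$ and $H$ is invertible.

When $d=2$, we call $z_0$ a *planar saddle* if $\det H<0$ and a *planar extremum* otherwise. The level set through a planar saddle has infinite mass. There we define the conditional law as the point mass at the saddle, which is the limit of the neighboring laws by Lemma 5(a). Our lower bounds do not depend on how the conditional law is defined at a critical value.

**Assumption 2.**

(a) At a planar saddle, $\beta>1/2$, and $\nabla\pi_0(z_0)^\top x\ne0$ for every $x\neq0$ with $x^\top Hx=0$.

(b) In the other cases, $\lambda_{\mu_0-q_0}\ne0$. Let $\theta_0$ be the $\beta$-quantile of $\pi_0$ under its normalization. The set $S\cap\{\mu_0=q_0,\pi_0=\theta_0\}$ contains a point where $p>0$, and $\nabla\mu_0$ and $\nabla\pi_0$ are linearly independent throughout this set.

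In Example 2, the gradient condition in (a) holds if the second portfolio consists of either stock. Part (b) is a geometric version of the usual requirement that the conditional density be positive and finite at the CoVaR.

Define
$$
\mathcal F=\{f:\|f-(\mu_0-q_0)\|_{C^5}\le\rho_1\},\qquad
\mathcal U=\{(\mu,\pi):\|\mu-\mu_0\|_{C^5}+\|\pi-\pi_0\|_{C^5}\le\rho\}.
$$
The chart radius $R$ of Lemma 1, then $\rho_1$, and then $\rho$ are fixed sufficiently small. Positive constants $c,C$ may depend on $p,\Omega,\mu_0,\pi_0,\beta,R,\rho_1$, but are uniform over $\mathcal F$ and $\mathcal U$. We write $x\asymp y$ if $cy\le x\le Cy$.

Every $\mu$ near $\mu_0$ has a critical point $z_\mu$ near $z_0$. Let $c_\mu=\mu(z_\mu)$, and call $\alpha_\mu=F_\mu(c_\mu)$ the *critical level* of $\mu$. Except at a planar extremum, define for $0<t\le1/e$
$$
\kappa(t)=\begin{cases}
t^{-\beta}\,(\log(1/t))^{-(1-\beta)}, & \text{planar saddle},\\
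t^{-1/2}, & d=3,\\
\log(1/t), & d=4,\ \det H<0,\\
1, & d=4,\ \det H>0,\ \text{or } d\ge5 .
\end{cases}
$$
This nonincreasing function will be the condition number of CoVaR at distance $t$ from the critical level.

### 3.2. Preliminary Results

Assumption 1 holds throughout, and $\pi$ denotes a function within $\rho$ of $\pi_0$ in $C^5$. The first lemma is a uniform version of the Morse lemma (Milnor 1963), with some consequences.

**Lemma 1.** *Let $Q$ be a fixed quadratic form with the signature of $H$, and let $f,g\in\mathcal F$.*

*(a) The function $f$ has a unique critical point $z_f$ near $z_0$. There is a diffeomorphism $\Phi_f$ defined on $[-R,R]^d$ with $\Phi_f(0)=z_f$ and $f\circ\Phi_f=f(z_f)+Q$. It and its inverse are bounded in $C^3$. Its image contains a fixed open ball $B_0$ centered at $z_0$, and $p\ge c$ on the image.*

*(b) On $S\cap\{f=0\}$, $|\nabla f(z)|\asymp|z-z_f|$. Also $|\lambda_f|\ge c$, and $\sigma_f\{t\le|z-z_f|\le2t\}\le Ct^{d-2}$ for all $t>0$.*

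*(c) If $b=\|\nabla(g-f)\|_\infty$, then $|z_g-z_f|\le Cb$ and $|g(z_g)-g(z_f)|\le Cb^2$.*

*(d) If $\mu,\tilde\mu$ are within $2\rho$ of $\mu_0$ in $C^5$ and $|\epsilon|\le\rho_1/2$, then*
$$|F_{\tilde\mu}(c_{\tilde\mu}+\epsilon)-F_\mu(c_\mu+\epsilon)|\le C\|\tilde\mu-\mu\|_{C^1}.$$

Summing (b) over dyadic shells gives $|\lambda_f|\asymp1$ when $d\ge3$. Taking $\epsilon=0$ in (d) shows that $\alpha_\mu$ is Lipschitz in $\mu$.

The next lemma compares two level sets. For $f_0,f_1\in\mathcal F$, put $\eta=f_1-f_0$, $f_t=f_0+t\eta$, and
$$
r(z)=|z-z_{f_0}|,\qquad e_0=|\eta(z_{f_0})|,\qquad e_1=\|\nabla\eta\|_\infty .
$$
We call the path $(f_t)$ *$\tau$-clear* if $r\ge2\tau$ on $S\cap\{f_t=0\}$ for all $t\in[0,1]$.

**Lemma 2.** *Let $0<\tau\le1/2$ and $\tau\ge C_1e_1$, for a sufficiently large constant $C_1$. Put*
$$\Xi=\int_\tau^1(e_0s^{-2}+e_1s^{-1})\,s^{d-3}\,ds .$$

*(a) If $d\ge3$ and $\psi\in C^1$, then*
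$$\Big|\int\psi\,d\lambda_{f_1}-\int\psi\,d\lambda_{f_0}\Big|\le C\|\psi\|_{C^1}(\Xi+\tau^{d-2}).$$
*The term $\tau^{d-2}$ may be dropped if the path is $\tau$-clear.*

*(b) Suppose the path is $\tau$-clear, and let $G:\mathbb R\to[-1,1]$ be nondecreasing and right-continuous. With $K=C(e_0/\tau+e_1)$, for every $y$,*
$$
\int G(y-K-\pi)\,d\lambda_{f_1}-C\Xi\le\int G(y-\pi)\,d\lambda_{f_0}\le\int G(y+K-\pi)\,d\lambda_{f_1}+C\Xi .
$$

When $|\lambda_f|<\infty$, define
$$
N(f,y,v)=\int(\mathbf 1\{\pi\le y\}-v)\,d\lambda_f .
$$
The conditional $v$-quantile is the smallest $y$ with $N(f,y,v)\ge0$. Fix a smooth $\psi_0:\mathbb R^d\to[0,1]$ that is supported in $B_0$ and equals $1$ near $z_0$. Put
$$I(f)=\int\psi_0\,d\lambda_f,\qquad \iota=\mathbf 1\{\pi_0(z_0)\le\theta_0\}.$$
The next two lemmas isolate and evaluate the singular part of $N$.

**Lemma 3.** *Under Assumption 2(b), there is an open interval $J\ni\theta_0$ on which*
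$$N(f,y,v)=(\iota-v)I(f)+N^\circ(f,y,v).$$
*For $f,g\in\mathcal F$, $v,v'\in(0,1)$ and $y<y'$ in $J$,*
$$
|N^\circ(f,y,v)-N^\circ(g,y,v')|\le C(\|f-g\|_{C^1}+|v-v'|),\qquad N^\circ(f,y',v)-N^\circ(f,y,v)\asymp y'-y .
$$

**Lemma 4.** *Let $\|\mu-\mu_0\|_{C^5}\le\rho$, and put $I_\mu(\epsilon)=I(\mu-c_\mu-\epsilon)$ for $|\epsilon|\le\rho_1/2$. If $d=4$ and $\det H>0$, then $I_\mu$ is Lipschitz with constant $C$. If $d=3$, or if $d=4$ and $\det H<0$, then*
$$|I_\mu(\epsilon)-I_\mu(0)|\asymp|\epsilon|\,\kappa(|\epsilon|)$$
*for all sufficiently small $\epsilon$ of at least one sign.*

The last lemma shows that the behavior in Example 1 is general.

**Lemma 5.** *At a planar saddle, let $f\in\mathcal F$ with $\epsilon=-f(z_f)\ne0$, and put $L=\log(1/|\epsilon|)$.*

*(a) For some $\gamma_f\asymp1$, $|\lambda_f|=2\gamma_fL+O(1)$. Also, $\int_{|z-z_f|\le t}|z-z_f|\,d\lambda_f\le Ct$ for all $t>0$.*

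*(b) Under Assumption 2(a), put $\Pi=\pi-\pi(z_f)$. For $C\sqrt{|\epsilon|}\le t<t'\le c$,*
$$
\lambda_f\{\Pi>t\}=2\gamma_f\log(1/t)+O(1),\qquad \lambda_f\{t<\Pi<t'\}\ge c\,(t'-t)/t' .
$$
*For small $|\epsilon|$, the conditional $v$-quantile of $\Pi$ is $\asymp|\epsilon|^{1-v}$, uniformly for $v$ near $\beta$.*

At a planar saddle, let $\epsilon=q_u(\mu)-c_\mu$ and $\Delta=|u-\alpha_\mu|$, with $u$ near $\alpha_0$. Integrating the density in (a) gives $\Delta\asymp|\epsilon|\log(1/|\epsilon|)$. Hence (b) gives
$$
\theta_{u,v}(\mu,\pi)-\pi(z_\mu)\asymp\Big(\frac{\Delta}{\log(1/\Delta)}\Big)^{1-v},\tag{1}
$$
where both sides are zero if $\Delta=0$.

### 3.3. Convergence Rate of the Decoupled Estimator

In this subsection, $(\mu,\pi)\in\mathcal U$ and $|\alpha-\alpha_0|\le\rho$. Write
$$\theta=\theta_{\alpha,\beta}(\mu,\pi),\qquad \delta=|\alpha-\alpha_\mu|\le C\rho .$$
We first bound the effect of perturbing the functions and the levels together.

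**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $z_0$ is not a planar extremum. If $\|\tilde\mu-\mu\|_{C^5}\le\rho$ and*
$$
\|\tilde\mu-\mu\|_{C^1}+\sup|\tilde\pi-\pi|+|u-\alpha|+|v-\beta|\le a,\qquad 0<a\le\rho,\tag{2}
$$
*then $|\theta_{u,v}(\tilde\mu,\tilde\pi)-\theta|\le Ca\,\kappa(a+\delta)$.*

*Proof.* Replacing $\tilde\pi$ by $\pi$ moves a quantile by at most $a$, so assume $\tilde\pi=\pi$. Put $f_0=\mu-q_\alpha(\mu)$ and $f_1=\tilde\mu-q_u(\tilde\mu)$. VaR is 1-Lipschitz in the supremum norm, and the density of $\mu(Z)$ is at least $c$ near $q_0$. Thus $f_0,f_1\in\mathcal F$ and $\|f_1-f_0\|_{C^1}\le Ca$. Let $C_2$ be a large constant.

**Case 1: $d\ge3$.** We claim that
$$
|I(f_1)-I(f_0)|\le Ca\,\kappa(a+\delta).\tag{3}
$$
In Lemma 2 we have $\Xi\le Ca\int_\tau^1s^{d-5}ds$. If $\delta\le C_2a$, apply Lemma 2(a) with $\tau=\sqrt a$.

If $\delta>C_2a$, note that $|f_0(z_\mu)|\asymp\delta$, because the density of $\mu(Z)$ is of order one. On $\{f_t=0\}$ we have $|f_0|\le Ca$, so Taylor's theorem gives $r^2\ge c\delta$. The path is therefore $\tau$-clear for some $\tau\asymp\sqrt\delta$, and we apply Lemma 2(a) without its last term.

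These two choices prove (3), except when $d=4$ and $\det H>0$. In that case, pass from $f_0$ to $f_1$ through $f_0+\eta(z_\mu)$. The first step changes $I$ by $O(a)$, by Lemma 4. The second step has $e_0=0$, so Lemma 2(a) with $\tau=\sqrt a$ also gives $O(a)$.

By (3) and Lemma 3,
$$|N(f_1,y,v)-N(f_0,y,\beta)|\le Ca\,\kappa(a+\delta),\qquad y\in J,$$
and $N(f_0,\cdot,\beta)$ is continuous and increases with slope at least $c$ on $J$. The conclusion follows whenever $\theta$ lies in a fixed compact neighborhood of $\theta_0$ inside $J$. Applying this first with base point $(\mu_0,\pi_0,\alpha_0)$ shows that every $\theta$ does so when $\rho$ is small.

**Case 2: planar saddle, $\delta\le C_2a$.** Lemma 1 gives $|u-\alpha_{\tilde\mu}|\le Ca$ and $|\pi(z_{\tilde\mu})-\pi(z_\mu)|\le Ca$. Apply (1) to both CoVaRs. Since $|v-\beta|\le a$, we have $(a/\log(1/a))^{1-v}\asymp a\kappa(a)$. Their difference is thus at most $Ca\kappa(a)\le Ca\kappa(a+\delta)$.

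**Case 3: planar saddle, $\delta>C_2a$.** Put
$$\xi=a/\delta,\qquad \epsilon=q_\alpha(\mu)-c_\mu,\qquad \tilde\epsilon=q_u(\tilde\mu)-c_{\tilde\mu},\qquad L=\log(1/|\epsilon|).$$
Then $\delta\asymp|\epsilon|L$. By Lemma 1(d), $|F_{\tilde\mu}(c_{\tilde\mu}+\epsilon)-u|\le Ca$. By Lemma 5(a), the density of $\tilde\mu(Z)$ is at least $cL$ within distance $|\epsilon|/2$ of $c_{\tilde\mu}+\epsilon$. For large $C_2$, it follows that $|\tilde\epsilon-\epsilon|\le Ca/L\le C\xi|\epsilon|$. With Lemma 1(c), we obtain
$$
e_1\le a\le C\xi\sqrt{|\epsilon|},\qquad e_0\le|\tilde\epsilon-\epsilon|+Ca^2\le C\xi|\epsilon| .
$$
On $\{f_t=0\}$, Taylor's theorem gives $|\epsilon|\le Cr^2+e_0+e_1r$. Since $\xi$ is small, the path is $\tau$-clear for some $\tau\asymp\sqrt{|\epsilon|}$ with $\tau\ge C_1e_1$. Lemma 2(b) therefore applies with
$$
\Xi\le C\xi,\qquad K\le C\xi\sqrt{|\epsilon|}.\tag{4}
$$
Also, $|v-\beta|\,|\lambda_{f_0}|\le CaL\le C\xi$. Taking $G=\mathbf 1_{[0,\infty)}-v$ yields
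$$
N(f_1,y-K,v)-C\xi\le N(f_0,y,\beta)\le N(f_1,y+K,v)+C\xi .\tag{5}
$$

Let $T=\theta-\pi(z_\mu)\asymp|\epsilon|^{1-\beta}$. Because $\beta>1/2$, the interval $[T/2,2T]$ lies in the range covered by Lemma 5(b). Hence, for $0<M\xi\le1/2$,
$$
N(f_0,\theta+M\xi T,\beta)\ge cM\xi,\qquad N(f_0,\theta-M\xi T,\beta)\le-cM\xi .
$$
The constants here and in (5) do not grow with $C_2$. Choose $M$ with $cM>C$, and then $C_2\ge2M$. By (5),
$$
|\theta_{u,v}(\tilde\mu,\pi)-\theta|\le M\xi T+K\le C\xi|\epsilon|^{1-\beta}\asymp a\,\kappa(\delta)\asymp a\,\kappa(a+\delta).\qquad\square
$$

The batching error can be treated as a perturbation of the two levels. This avoids differentiating the conditional distribution function.

**Proposition 2.** *For $k\ge2$, the second stage can be realized together with variables $U_1,\dots,U_k,V$ that are independent of the fits and satisfy*
$$\mathrm E\max_i|U_i-\alpha|^2\le C(\log k)/h,\qquad \mathrm E|V-\beta|^2\le C/k .$$
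*Whenever $\|\tilde\mu_m-\mu\|_{C^5}\le\rho$ and $\max_i|U_i-\alpha|\le\rho$,*
$$
\min_i\theta_{U_i,V}(\tilde\mu_m,\tilde\pi_m)\le\tilde\theta_{m,n}\le\max_i\theta_{U_i,V}(\tilde\mu_m,\tilde\pi_m).
$$

*Proof.* Generate each pair $(\tilde\mu_m(Z),\tilde\pi_m(Z))$ from two independent uniform variables. Apply the marginal quantile function to the first and a conditional quantile function to the second. In batch $i$, let $U_i$ be the $\lceil\alpha h\rceil$-th smallest first uniform, and let $V_i$ be its partner. The $V_i$ are independent and uniform. Let $V$ be their $\lceil\beta k\rceil$-th smallest value. The moment bounds follow from Hoeffding's inequality for binomial counts and a union bound.

Under the stated conditions, the marginal quantile function is strictly increasing near each $U_i$. So batch $i$ records $\theta_{U_i,V_i}(\tilde\mu_m,\tilde\pi_m)$. There are $\lceil\beta k\rceil$ indices with $V_i\le V$, and $k-\lceil\beta k\rceil+1$ with $V_i\ge V$. Monotonicity of $\theta_{u,v}$ in $v$ gives both inequalities. $\square$

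**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $z_0$ is not a planar extremum. Let $a_m\to0$, and suppose that*
$$\|\tilde\mu_m-\mu\|_{C^1}+\sup|\tilde\pi_m-\pi|=O_{\rm P}(a_m),\qquad\|\tilde\mu_m-\mu\|_{C^5}=o_{\rm P}(1).$$
*If $k\ge a_m^{-2}$ and $h\ge a_m^{-2}\log k$, then*
$$\tilde\theta_{m,n}-\theta=O_{\rm P}\big(a_m\,\kappa(a_m+\delta)\big).$$

*Proof.* Let
$$A=a_m+\|\tilde\mu_m-\mu\|_{C^1}+\sup|\tilde\pi_m-\pi|+\max_i|U_i-\alpha|+|V-\beta|.$$
Then $A=O_{\rm P}(a_m)$. When $A\le\rho$ and $\|\tilde\mu_m-\mu\|_{C^5}\le\rho$, the two propositions and the monotonicity of $\kappa$ give
$$
|\tilde\theta_{m,n}-\theta|\le CA\,\kappa(a_m+\delta).\tag{6}
$$
This event has probability tending to one. $\square$

Theorem 1 applies to any smoothing technique with the stated accuracy, and makes no assumption on the joint density of the fitting errors. In exchange, it requires control of their derivatives. If $\|\tilde\mu_m-\mu\|_{C^\nu}=O_{\rm P}(1)$ for some $\nu\ge6$, interpolation turns a uniform rate $b_m\to0$ for the two fits into $a_m=b_m^{1-1/\nu}$. We have not optimized the second-stage sample size.

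## 4. Optimality of the Rates

### 4.1. A Least Favorable Family

To show that Proposition 1 is sharp, we perturb only the gamma of the first portfolio. Let
$$
\mu_s(z)=\mu_0(z)+s|z-z_0|^2,\qquad\theta(s)=\theta_{\alpha_0,\beta}(\mu_s,\pi_0).
$$
The critical point $z_0$ and the critical value $q_0$ stay fixed, while the VaR moves.

**Proposition 3.** *Under Assumptions 1 and 2, the following hold for small $s\ne0$.*

*(a) $(\alpha_0-\alpha_{\mu_s})/s\asymp1$.*

*(b) If $\kappa$ is unbounded, then $|\theta(s)-\theta(0)|\asymp|s|\,\kappa(|s|)$ for $s$ of at least one sign.*

*(c) At a planar extremum, $|\theta(s)-\theta(-s)|\ge c$.*

*Proof.* (a) For $s>0$,
$$\alpha_0-\alpha_{\mu_s}=\Pr\{q_0-s|Z-z_0|^2<\mu_0(Z)\le q_0\}.$$
By the coarea formula and Lemma 1(b), the shell $t\le|z-z_0|\le2t$ contributes at most $Cst^d$. The dyadic sum is $O(s)$. A neighborhood of a regular point of $\{\mu_0=q_0\}$ with $p>0$ contributes at least $cs$. The case $s<0$ is symmetric.

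For the remaining parts, put $\epsilon_s=q_{\alpha_0}(\mu_s)-q_0$ and $g_s=\mu_s-q_0-\epsilon_s$. Then $\epsilon_s=O(|s|)$, and $\epsilon_s$ has the sign of $s$ by (a).

(b) At a planar saddle, combine (a) with (1). For $d=3,4$, the density of $\mu_s(Z)$ is of order one near $q_0$, so $\epsilon_s/s\asymp1$. Apply Lemma 2(a) to $\mu_0-q_0-\epsilon_s$ and $g_s$, with $e_0=0$ and $\tau=C|s|$. It shows that $I(g_s)-I_{\mu_0}(\epsilon_s)$ is $O(|s|\log(1/|s|))$ for $d=3$ and $O(|s|)$ for $d=4$. Both are $o(|s|\kappa(|s|))$. Lemma 4 therefore gives $|I(g_s)-I(g_0)|\asymp|s|\kappa(|s|)$ for one sign of $s$.

By Proposition 1, $\theta(s)\in J$. Lemma 3 then gives
$$
0=N(g_s,\theta(s),\beta)=N(g_0,\theta(s),\beta)+(\iota-\beta)\big(I(g_s)-I(g_0)\big)+O(|s|).
$$
Since $\iota\ne\beta$ and $|N(g_0,\theta(s),\beta)|\asymp|\theta(s)-\theta_0|$, the claim follows.

(c) Suppose $z_0$ is a minimum; for a maximum, exchange the signs of $s$. For $s\le0$ we have $I(g_s)=0$, so Lemma 3 gives $\theta(s)\to\theta_0$ as $s\uparrow0$.

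For $s>0$, the level set in the Morse chart is the circle $|w|^2=\epsilon_s$. Its length and the gradient on it are both of order $\sqrt{\epsilon_s}$, so $I(g_s)\ge c$. By Lemma 3, $|N(g_s,y,\beta)|\ge c$ for $y$ in a fixed neighborhood of $\theta_0$. Since $N$ is continuous in $y$ there, $\theta(s)$ lies outside this neighborhood. $\square$

### 4.2. The Minimax Rate

Let $\mathcal B\subset C^\infty(\Omega)$ be a finite-dimensional space containing $\mu_0$, $\pi_0$ and the polynomials of degree at most two. Assume that no nonzero element vanishes on all of $S$. In regression terms, the basis functions are correctly specified. From now on, constants may also depend on $\mathcal B$ and $\rho$.

An algorithm knows $p$ and $\mathcal B$. It chooses $\Gamma$ scenarios in $\Omega$, possibly adaptively and at random. At each scenario $z$, it observes $\mu(z)$ and $\pi(z)$ with independent standard normal errors. Define
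$$
\mathcal M_\delta=\{(\mu,\pi)\in\mathcal U\cap\mathcal B^2:|\alpha_\mu-\alpha_0|\ge\delta\},\qquad
\mathcal R(\Gamma,\delta)=\inf_{\hat\theta}\sup_{\mathcal M_\delta}\big(\mathrm E|\hat\theta-\theta_{\alpha_0,\beta}(\mu,\pi)|^2\big)^{1/2},
$$
where the infimum is over all algorithms.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. At a planar extremum, $\mathcal R(\Gamma,0)\asymp1$. In all other cases, there is $\delta_0>0$ such that*
$$
\mathcal R(\Gamma,\delta)\asymp\Gamma^{-1/2}\,\kappa(\Gamma^{-1/2}+\delta)
$$
*uniformly over $0\le\delta\le\delta_0$ and large $\Gamma$. The rate is attained by the decoupled estimator with least squares on $\mathcal B$, $l=1$, $k=\Gamma$ and $h=\lceil\Gamma\log\Gamma\rceil$, clipped to a fixed bounded interval containing all possible values of the CoVaR.*

*Proof.* Put $a=\Gamma^{-1/2}$.

*Upper bound.* By Chebyshev's inequality, the empirical Gram matrix of a basis dominates half its expectation, except on an event of probability $O(a^2)$. Off this event, the least-squares coefficients have conditional mean squared error $O(a^2)$. All norms on $\mathcal B$ are equivalent. Hence, off this event, both $\|\tilde\mu_m-\mu\|_{C^5}$ and the variable $A$ of Theorem 1, with $a_m=a$, have second moment $O(a^2)$.

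Thus (6) holds outside an event of probability $O(a^2)$, on which the clipped error is bounded. Uniformly over $\mathcal M_0$ and $|\alpha-\alpha_0|\le\rho$, we obtain
$$
\mathrm E|\tilde\theta_{m,n}-\theta_{\alpha,\beta}(\mu,\pi)|^2\le Ca^2\,\kappa(a+|\alpha-\alpha_\mu|)^2 .\tag{7}
$$

*Lower bound.* Suppose two pairs of losses differ by $O(a)$ in the supremum norm. By the chain rule, the Kullback–Leibler divergence between the two laws of any algorithm's observations is at most $C\Gamma a^2=C$. Every test between them then errs with probability at least $e^{-C}/4$ under one of them (Tsybakov 2009, Theorem 2.2). The minimax RMSE is therefore at least a constant times the gap between their CoVaRs.

At a planar extremum, compare $(\mu_a,\pi_0)$ with $(\mu_{-a},\pi_0)$ and use Proposition 3(c).

Otherwise, let $t=C_3(a+\delta)$. By Proposition 3(a), we can fix $C_3\ge1$ so that $(\mu_s,\pi_0)\in\mathcal M_\delta$ for all small $s$ with $|s|\ge t$. If $\kappa\equiv1$, compare $(\mu_t,\pi_0)$ with $(\mu_t,\pi_0+a)$.

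If $\kappa$ is unbounded, then $t\kappa(t)$ is a positive power of $t$ times a power of $\log(1/t)$. By Proposition 3(b), for a large constant $M$, small $t$ and the appropriate sign,
$$|\theta(\pm Mt)-\theta(\pm t)|\ge t\,\kappa(t).$$
Divide the interval between these two arguments into at most $Mt/a$ pieces of length at most $a$. Across one piece, $\theta$ changes by at least $a\kappa(t)/M\asymp a\kappa(a+\delta)$. Its endpoints give the required pair. $\square$

We make three comments on Theorem 2. First, $\delta=0$ gives Table 1. The estimator uses neither $\delta$ nor $z_0$, and adaptive sampling cannot improve its order.

Second, the lower bounds hold over every larger class of losses. In particular, they apply to kernel ridge regression and neural networks.

Third, there is no contradiction with the theorem of Lin et al. (2024). Their regularity conditions make the density of $\mu(Z)$ Lipschitz, which fails in the first four rows of Table 1. Theorem 2 shows that smoothness of the losses cannot replace those conditions, whichever estimator is used.

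## 5. Two Extensions at a Planar Saddle

### 5.1. The CoVaR Curve

A portfolio whose critical points are all nondegenerate has only finitely many critical levels. One might therefore hope that averaging over $\alpha$ restores the canonical rate. It does not.

**Theorem 3.** *At a planar saddle, under Assumptions 1 and 2,*
$$
\inf_{\hat\theta}\sup_{\mathcal M_0}\Big(\mathrm E\int_{\alpha_0-\rho}^{\alpha_0+\rho}|\hat\theta_\alpha-\theta_{\alpha,\beta}(\mu,\pi)|^2d\alpha\Big)^{1/2}\asymp\Gamma^{-1/4}(\sqrt\Gamma\log\Gamma)^{-(1-\beta)} .
$$

*Proof.* With $a=\Gamma^{-1/2}$, the right side is of order $a^{3/2}\kappa(a)$. For the upper bound, use the same fits at every level and integrate (7). Since $2\beta>1$, we have $\int_0^{C\rho}\kappa(a+x)^2dx\le Ca\,\kappa(a)^2$.

For the lower bound, compare $(\mu_0,\pi_0)$ with $(\mu_{Ma},\pi_0)$ for a large constant $M$. By (1) and Proposition 3(a), their CoVaRs differ by at least $a\kappa(a)$ whenever $|\alpha-\alpha_0|\le a$. The two curves are thus at least $a^{3/2}\kappa(a)$ apart in $L^2$. The testing argument of Theorem 2 applies to this distance. $\square$

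### 5.2. An Independent Loss in the Second Portfolio

The second portfolio may carry risks to which the first is not exposed. Let its loss be $\pi(Z)+W$, where $W$ is independent of $Z$. Assume that $W$ has a known distribution function $F_W$ with a bounded, continuous and everywhere positive density. In this subsection, $\theta$ and $\mathcal R$ refer to this loss, and constants may depend on $F_W$. The second stage adds an independent copy of $W$ to each fitted value of $\pi$.

Define
$$
D=\int\big[F_W\big(F_W^{-1}(\beta)+\pi_0(z_0)-\pi_0(z)\big)-\beta\big]\,\lambda_{\mu_0-q_0}(dz).
$$
The integrand is $O(|z-z_0|)$, so the integral converges by Lemma 1(b). Adding $s|z-z_0|^2$ to $\pi_0$ makes $D$ strictly decreasing in $s$. Thus $D=0$ for at most one member of each such family.

**Theorem 4.** *At a planar saddle, suppose Assumption 1 holds, $\beta\in(0,1)$ and $D\neq0$. Then $\mathcal R(\Gamma,0)\asymp1/\log\Gamma$, and the estimator of Theorem 2 attains this rate.*

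*Proof.* For $f$ as in Lemma 5, the conditional $v$-quantile $y$ satisfies
$$
|\lambda_f|\,\big[v-F_W(y-\pi(z_f))\big]=\int\big[F_W(y-\pi)-F_W(y-\pi(z_f))\big]\,d\lambda_f .\tag{8}
$$
By Lemma 5(a), the right side is bounded and $|\lambda_f|\asymp L$. Hence, for $v$ near $\beta$,
$$
y=\pi(z_f)+F_W^{-1}(v)+O(1/L).\tag{9}
$$
At the critical value itself, this holds without the remainder.

*Upper bound.* Assume (2) and $\|\tilde\mu-\mu\|_{C^5}\le\rho$. If $\delta\le\sqrt a$, then $|u-\alpha_{\tilde\mu}|\le C\sqrt a$. By (9) and Lemma 1(c), the two CoVaRs differ by $O(1/\log(1/a))$.

If $\delta>\sqrt a$, use (4), whose derivation did not involve Assumption 2. Apply Lemma 2(b) with $G=F_W-v$. The function $y\mapsto\int F_W(y-\pi)\,d\lambda_{f_0}$ has slope at least $c$ on bounded intervals, and $|v-\beta||\lambda_{f_0}|\le Ca/\delta$. So the two CoVaRs differ by $O(a/\delta)=O(\sqrt a)$.

Proposition 2 holds with the same proof. The estimation error is therefore $O(1/\log(1/A))$ on the event used for (6). As in Theorem 2, this event occurs together with $A\le\Gamma^{-1/4}$, except with probability $O(\Gamma^{-1/2})$. This proves the upper bound.

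*Lower bound.* Take $f=g_s$, $\pi=\pi_0$ and $v=\beta$ in (8), and let $s\downarrow0$. By (9), $\theta(s)\to\theta(0)$, so the integrand converges uniformly. The ball $|z-z_0|\le t$ contributes $O(t)$, uniformly in $s$. Away from $z_0$, the measures converge weakly by the implicit function theorem. Thus the right side of (8) tends to $D$.

At a saddle, Proposition 3(a) needs only Assumption 1, and it gives $L\asymp\log(1/s)$. Therefore $|\theta(s)-\theta(0)|\asymp1/\log(1/s)$. For a large constant $M$, the choices $s=\Gamma^{-1/2}$ and $s=\Gamma^{-M}$ give CoVaRs at least $c/\log\Gamma$ apart. The testing argument of Theorem 2 completes the proof. $\square$

## 6. Conclusions

Near a nondegenerate delta-neutral scenario, and under a transversality condition, the difficulty of nested CoVaR estimation is governed by the explicit condition number $\kappa$. In a correctly specified regression model, five risk factors suffice for the rate $\Gamma^{-1/2}$. With fewer factors, the best rate can be much slower, even though the losses are infinitely differentiable. The decoupled estimator attains all of these rates.

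Our results do not cover degenerate critical points or unbounded risk factors. The exact rates over classes of finite smoothness also remain to be determined.

## Appendix. Proofs of the Lemmas

### A.1. Proof of Lemma 1

Since $H$ is invertible, $\nabla f$ is uniformly bi-Lipschitz on a fixed ball about $z_0$ and has exactly one zero there. Because $|\nabla g(z_f)|\le b$, this fact and Taylor's theorem prove (c).

For (a), write $f(z)=f(z_f)+(z-z_f)^\top A_f(z)(z-z_f)$, where
$$A_f(z)=\int_0^1(1-t)\nabla^2f(z_f+t(z-z_f))\,dt .$$
The function $A_f$ is bounded in $C^3$ and is close to $H/2$ near $z_0$. Diagonalizing $H$ and completing squares gives a smooth map $A\mapsto M(A)$, defined for symmetric $A$ near $H/2$, with $M(A)$ invertible and $x^\top Ax=Q(M(A)x)$. The map $z\mapsto M(A_f(z))(z-z_f)$ is bounded in $C^3$, and its derivative at $z_f$ has a bounded inverse. Its local inverse is $\Phi_f$. Shrinking $R$ only restricts this map, so it does not worsen these bounds.

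For (b), $\sigma_f$ is the limit of $\varphi_\varepsilon(f)\,dz$ away from critical points, where $\varphi_\varepsilon$ is an approximate identity. In the chart it is therefore $|\det D\Phi_f|/|\nabla Q|$ times surface measure on a level set of $Q$. Here $|\nabla Q(w)|\asymp|w|$. By scaling, every level set of $Q$ has area $O(t^{d-1})$ in a shell $|w|\asymp t$.

Outside $B_0$, compactness gives $|\nabla f|\ge c$ on $S\cap\{f=0\}$. That part is covered by a fixed number of graphs with bounded slopes. Finally, $\{\mu_0=q_0\}$ contains a regular point with $p>0$: this is automatic at a saddle, and otherwise follows from Assumption 2(b). The graph near this point gives $|\lambda_f|\ge c$.

For (d), put $b=\|\tilde\mu-\mu\|_{C^1}$ and $r=|z-z_\mu|$. By (c),
$$|(\tilde\mu-c_{\tilde\mu})-(\mu-c_\mu)|\le br+Cb^2 .$$
The two events can thus differ only where $|\mu-c_\mu-\epsilon|\le br+Cb^2$. The ball $r\le b$ has probability $O(b^d)$. By (b) and the coarea formula, a shell $t\le r\le2t$ with $t\ge b$ contributes $O(bt^{d-1})$. The dyadic sum is $O(b)$. $\square$

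### A.2. Proof of Lemma 2

By Lemma 1(c), $|z_{f_t}-z_{f_0}|\le\tau/2$ if $C_1$ is large. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on $r\le\tau$, equals $1$ on $r\ge2\tau$, and satisfies $|\nabla\chi|\le C/r$. Put
$$V_t=-\eta\,\nabla f_t/|\nabla f_t|^2 .$$
We use a standard transport identity. If $\phi_t(z)$ is jointly $C^1$ and supported in $S\cap\{r\ge\tau\}$, then
$$
\int\phi_1\,d\sigma_{f_1}-\int\phi_0\,d\sigma_{f_0}=\int_0^1\!\!\int\big[\partial_t\phi_t+\operatorname{div}(\phi_tV_t)\big]\,d\sigma_{f_t}\,dt .\tag{10}
$$
To verify it, differentiate $\int\phi_t\,\varphi_\varepsilon(f_t)\,dz$ in $t$, where $\varphi_\varepsilon$ is a smooth approximate identity supported in $[-\varepsilon,\varepsilon]$. Use $\eta\,\varphi_\varepsilon'(f_t)=-V_t^\top\nabla[\varphi_\varepsilon(f_t)]$, integrate by parts, and let $\varepsilon\to0$. These steps are valid because $\nabla f_t$ is bounded away from zero on the support of the integrand for small $\varepsilon$.

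On $S\cap\{f_t=0,\ r\ge\tau\}$, we have $|\nabla f_t|\asymp r$ and $|\eta|\le e_0+e_1r$. Consequently,
$$
|V_t|\le C(e_0/r+e_1),\qquad|\operatorname{div}(p\chi\psi V_t)|\le C\|\psi\|_{C^1}(e_0/r^2+e_1/r).
$$
By Lemma 1(b) and dyadic summation, the $\sigma_{f_t}$-integral of the last bound over $r\ge\tau$ is at most $C\|\psi\|_{C^1}\Xi$.

For (a), take $\phi_t=p\chi\psi$ in (10). The mass removed by $\chi$ is $O(\tau^{d-2})$ by Lemma 1(b). It is zero for a $\tau$-clear path.

For (b), first let $G$ be smooth, and take $\phi_t=p\chi\,G(y\pm Kt-\pi)$. The integrand in (10) becomes
$$p\chi\,G'\cdot(\pm K-\nabla\pi^\top V_t)+G\,\operatorname{div}(p\chi V_t).$$
By the choice of $K$, the first term is nonnegative for the plus sign and nonpositive for the minus sign. The second integrates to $O(\Xi)$. This proves both inequalities. One-sided mollification and dominated convergence extend them to right-continuous $G$. $\square$

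### A.3. Proof of Lemma 3

Assumption 2(b) implies $\pi_0(z_0)\ne\theta_0$. For small $B_0$, $J$ and $\rho$, we thus have $\mathbf 1\{\pi\le y\}=\iota$ on $B_0$ for all $y\in J$. This gives the decomposition, with
$$N^\circ(f,y,v)=\int(1-\psi_0)(\mathbf 1\{\pi\le y\}-v)\,d\lambda_f .$$

Cover $S\cap\{\mu_0=q_0\}\cap\operatorname{supp}(1-\psi_0)$ by finitely many coordinate boxes on which $|\partial f/\partial w_1|\ge c$. Near a point with $\pi_0\ne\theta_0$, choose the box so that the indicator is constant, shrinking $J$ if necessary. Near a point with $\pi_0=\theta_0$, linear independence lets us also take $w_2=\pi$.

For small $\rho_1$, these boxes cover the corresponding part of $\{f=0\}$. In each box that set is a graph $w_1=\zeta_f(w')$, where $w'=(w_2,\dots,w_d)$. A partition of unity writes $N^\circ$ as a finite sum of terms
$$
\int(\mathbf 1\{w_2\le y\}-v)\,\frac{\phi}{|\partial_1f|}\big(\zeta_f(w'),w'\big)\,dw' ,
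$$
and similar terms with a constant indicator. Each $\phi$ is nonnegative and bounded in $C^1$.

Since $|\zeta_f-\zeta_g|\le C\|f-g\|_\infty$, every term is Lipschitz in $f\in C^1$, in $v$ and in $y$. Every term is also nondecreasing in $y$. A box around the point with $p>0$ in Assumption 2(b) supplies the lower bound $c(y'-y)$. $\square$

### A.4. Proof of Lemma 4

This is the classical computation of the singularity, with uniform remainders. Take $Q(w)=|w_+|^2-|w_-|^2$, with $w_+\in\mathbb R^j$ and $w_-\in\mathbb R^{d-j}$. Changing the signs of $Q$ and $\epsilon$ if necessary, assume $j\ge d/2$. Let $\Phi$ be the chart of $\mu-q_0$, and put
$$\Psi=\big((p\psi_0)\circ\Phi\big)\,|\det D\Phi| .$$
This function has compact support, is bounded in $C^2$, and satisfies $\Psi(0)\asymp1$.

Let $\bar\Psi(x,y)$ be its average over $|w_+|^2=x$, $|w_-|^2=y$. As a function of the two radii, this average is $C^2$ and even in each. Its derivative in either radius is thus bounded by a constant times that radius, so $\bar\Psi$ is Lipschitz in $(x,y)$.

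Write $\epsilon^\pm=\max(\pm\epsilon,0)$, and let $c_*>0$ denote a constant depending only on $d$ and $j$. If $j=d$, polar coordinates give $I_\mu(\epsilon)=c_*(\epsilon^+)^{d/2-1}\bar\Psi(\epsilon^+)$, which proves the claim for definite $H$. Otherwise,
$$
I_\mu(\epsilon)=c_*\int_{\epsilon^-}^\infty\bar\Psi(y+\epsilon,y)\,(y+\epsilon)^{j/2-1}y^{(d-j)/2-1}\,dy .
$$

- If $(d,j)=(3,2)$, the weight is $y^{-1/2}$. Hence $I_\mu(\epsilon)-I_\mu(0)=-2c_*\Psi(0)\sqrt{\epsilon^-}+O(|\epsilon|)$.
- If $(d,j)=(4,2)$, then $I_\mu(\epsilon)=c_*\int_0^\infty\bar\Psi(y+\epsilon^+,y+\epsilon^-)\,dy$, which is Lipschitz.
- If $(d,j)=(4,3)$, the weight is $(1+\epsilon/y)^{1/2}$. The range $y\le2|\epsilon|$ contributes $O(|\epsilon|)$. On the rest, the weight is $1+\epsilon/(2y)+O(\epsilon^2/y^2)$, and $\bar\Psi(y,y)=\Psi(0)+O(y)$. Hence
$$I_\mu(\epsilon)-I_\mu(0)=\tfrac12c_*\Psi(0)\,\epsilon\log(1/|\epsilon|)+O(|\epsilon|).$$

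For $d=4$, the last case is exactly the one with $\det H<0$. $\square$

### A.5. Proof of Lemma 5

Take $Q(w)=w_1w_2$, put $\Psi=(p\circ\Phi_f)|\det D\Phi_f|$, and let $\gamma_f=\Psi(0)$. In the chart, the level set consists of four arms. On each arm, one coordinate equals $\pm s$ with $\sqrt{|\epsilon|}\le s\le R$, and the other has absolute value $|\epsilon|/s\le\sqrt{|\epsilon|}$. There,
$$
d\lambda_f=\Psi\,\frac{ds}s=(\gamma_f+O(s))\,\frac{ds}s,\qquad\Psi\ge c .\tag{11}
$$
The mass outside the chart is $O(1)$. Integrating (11) proves (a).

The columns of $D\Phi_f(0)$ have lengths of order one and satisfy $x^\top\nabla^2f(z_f)x=0$. By Assumption 2(a), both partial derivatives of $\pi\circ\Phi_f$ are therefore bounded away from zero on the chart, once the radii are small. Reflect the axes so that both are positive. This does not change the description of the arms.

On the two negative arms, $\Pi\le C\sqrt{|\epsilon|}$. On the two positive arms,
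$$
cs-C\sqrt{|\epsilon|}\le\Pi\le Cs,\qquad|d\Pi/ds|\le C .
$$
For $t$ in the stated range, $\{\Pi>t\}$ misses the negative arms. On each positive arm, it contains $\{s>Ct\}$ and is contained in $\{s>ct\}$. With (11), this proves the first formula in (b).

Along a positive arm, $\Pi$ is Lipschitz and passes from below $t$ to above $t'$. The set of $s$ with $t<\Pi<t'$ thus has length at least $c(t'-t)$, and $s\le Ct'$ on it. This proves the second formula.

Finally, put $t=M|\epsilon|^{1-v}$ for a constant $M>0$. Since $v$ is near $\beta\in(1/2,1)$, this $t$ is in the stated range for small $|\epsilon|$. Then
$$
\lambda_f\{\Pi>t\}-(1-v)|\lambda_f|=-2\gamma_f\log M+O(1),
$$
where the remainder is bounded independently of $M$. This is negative for large $M$ and positive for small $M$. The $v$-quantile therefore lies between two constant multiples of $|\epsilon|^{1-v}$. $\square$
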